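# NETWORK SYNCHRONIZATION WITH POWER LOSSES: A THRESHOLD AT THE FOURTH POWER

Claude

*Autonomous unpublished manuscript*

We consider periodic synchronization on a weighted graph with $n$ nodes, where the loss on an arc is the $p$th power of the deviation from its ideal offset, for a fixed rational $p>2$. A randomized polynomial algorithm attains the approximation ratio $O(n^{p/2-1})$. For $2<p\le4$ we prove, using a recent theorem of Hair and Sahai on codes, that improving this exponent is NP-hard. For $p>4$ the exponent can be improved in randomized polynomial time if and only if the closest vector problem in lattices can be so approximated within a polynomial factor. In this range a small improvement of the exponent is not NP-hard, unless NP = coNP.

In *network synchronization* one assigns a time to every node of a graph and pays, on every arc, a loss determined by the difference of the times at its ends. When the times refer to a common cycle, as with traffic signals and periodic timetables, the losses are periodic and hence not convex.

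Hassin (1996) showed that local optimality is decided by shifts of node subsets, and turned dual network flow methods into a local search. He gave no performance guarantee, and observed that the success of the method depends on the shape of the losses. This leaves a basic question: how close to the optimum can an efficient algorithm get, and how does the answer depend on that shape?

If losses may vanish on intervals, it is NP-hard to decide whether the optimum is zero (Serafini and Ukovich 1989), and no finite ratio can be expected. We therefore take losses that vanish at one ideal offset and grow as the $p$th power of the deviation. We treat every rational $p>2$, the range in which large deviations are penalized more heavily than in least squares. Put $\alpha=p/2-1$. The results are as follows.

- The ratio $O(n^\alpha)$ is attainable in randomized polynomial time (Theorem 1).
- For $2<p\le4$ and every $\varepsilon>0$, the ratio $n^{\alpha-\varepsilon}$ is NP-hard to attain (Theorem 2). The reduction starts from a theorem in the preprint of Hair and Sahai (2026).
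- For $p>4$, improving the exponent is equivalent, for randomized algorithms, to approximating closest lattice vectors within a polynomial factor. Some smaller exponent gives a gap problem in coNP (Theorem 5).

Such a lattice algorithm would break standard lattice-based cryptosystems, for example that of Regev (2009). If none exists, $\alpha$ is the best exponent for every $p>2$. If NP $\ne$ coNP, NP-hardness reaches this exponent exactly when $p\le4$.

The threshold has an informal explanation. A part of the network with $V$ nodes can mislead an algorithm by $V^\alpha$ times the optimum, and $n/V$ such parts by $nV^{\alpha-1}$ times the optimum. When $\alpha\le1$, many small parts are as harmful as one large part, and we can nest them in a tree. When $\alpha>1$, only the few largest parts matter, and they interact through few integer variables.

Earlier guarantees concern other objectives. Ouyang et al. (2019) obtain a $\pi/4$ approximation for a maximization model with sinusoidal traffic. They use complex semidefinite rounding (Goemans and Williamson 2004), as does our Theorem 1. The closest work is that of Haney et al. (2019) on the bottleneck problem of retracting a graph to a cycle. They obtain the ratio $O(\sqrt n)$ by projecting from an empty region of the plane, an idea we also use, and prove hardness below the ratio 2. Winding numbers appear in the hardness proof of Krokhin and Opršal (2019). Brady, Guth and Manin (2019) reduce a lattice problem to a problem on Lipschitz maps into spheres. We know of no earlier determination of the approximability of sums of $p$th power losses with $p>2$.

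We first give the formulation and the upper bound, and then the lower bounds. Sections 3–5 reduce the case $p>4$ to a lattice problem of small dimension.

## 1. FORMULATION AND A RELAXATION

Normalize the period to 1, and let $\langle x\rangle$ be the representative of $x$ modulo 1 in $(-\frac12,\frac12]$. An instance is a directed graph $G=(N,A)$ with $|N|=n$, possibly with parallel arcs. Each arc $e=(i,j)$ has a rational *target* $a_e$ and a rational weight $w_e>0$. The problem is to choose potentials $u_i\in\mathbb R/\mathbb Z$ so as to

$$\text{Minimize } F(u)=\sum_{e\in A}w_e|r_e|^p,\qquad r_e=\langle u_j-u_i-a_e\rangle. \tag{1}$$

We call $|r_e|$ the *error* of $e$ and denote the optimum by $F^*$. The results are unchanged if $|\langle x\rangle|^p$ is replaced by a fixed function within constant factors of it, such as $|\sin\pi x|^p$.

For a vector $x$ indexed by arcs, let $\|x\|=(\sum w_e|x_e|^p)^{1/p}$. For a function $\varphi$ on $N$, let $(\nabla\varphi)_e=\varphi(j)-\varphi(i)$. We write $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$ and measure arguments in periods. For nonzero complex $z,z'$,

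$$|\langle\arg z'-\arg z\rangle|\le\frac14\left|\frac{z'}{|z'|}-\frac z{|z|}\right|\le\frac{|z'-z|}{\max(|z|,|z'|)}. \tag{2}$$

The *closest vector problem* (CVP) asks for a point of a rational lattice in $\mathbb R^d$ that is nearest to a given point in the Euclidean norm. It is *polynomially approximable* if, for some constant $C$, a randomized polynomial algorithm finds a lattice point within $O(d^C)$ times the least distance. Randomized algorithms succeed with probability at least $1/2$. NP-hardness refers to deterministic many-one reductions.

A spanning forest tests whether $F^*=0$. Otherwise the signed targets on some cycle have a nonintegral sum, so $\log(1/F^*)$ is at most polynomial in the input length. Polynomially many bits of precision therefore suffice in the numerical steps below. For convex programming and integer linear algebra we use Grötschel, Lovász and Schrijver (1988).

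Our relaxation assigns a complex unit vector $v_i$ to each node:

$$\text{Minimize }\|x\|^p,\qquad x_e=|v_j-\chi(a_e)v_i|. \tag{3}$$

Since $p\ge2$, this is a convex program in the Gram matrix. The choice $v_i=\chi(u_i)$ shows that its value is at most $(2\pi)^pF^*$.

**Theorem 1.** *For fixed $p>2$, Problem 1 has a randomized polynomial algorithm with ratio $O(n^\alpha)$.*

**Proof.** Solve (3), draw a standard complex Gaussian vector $g$, and put $z_i=(v_i,g)$ and $u_i=\arg z_i$. Let $\sigma=1/(2\sqrt n)$. Since $\Pr(|z_i|<\sigma)\le\sigma^2$, the event $E$ that all $|z_i|\ge\sigma$ has probability at least $3/4$.

For $e=(i,j)$, write $v_j=\lambda\chi(a_e)v_i+v'$ with $v'\perp v_i$. Both $|\lambda-1|$ and $|v'|$ are at most $x_e$. By (2), $|r_e|\le x_e(1+|\xi|/|z_i|)$, where $\xi$ is a standard complex Gaussian independent of $z_i$. Also,

$$\mathbb E\big[|z_i|^{-p};\,|z_i|\ge\sigma\big]\le\int_\sigma^\infty 2t^{1-p}\,dt=O(n^\alpha).$$

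Thus $\mathbb E[F(u);E]=O(n^\alpha)F^*$, and Markov's inequality completes the proof. ∎

## 2. COMPLEXITY OF APPROXIMATION

A *system* is a set of equations $x+y=z$ in integer variables, which need not be distinct. Linear equations with coefficients $0,\pm1,\pm2$ and no constant term can be put in this form by introducing partial sums. The equation $x+x=x$ supplies a zero.

We represent a system by a network of *resolution* $m\ge4$. There is a base node $o$. Each variable has a *ring*, a closed path with nodes numbered $0,\dots,m$, where nodes $0$ and $m$ are $o$.

For an equation $x+y=z$, take the triangular grid $\{(s,t):0\le t\le s\le m\}$ with arcs in the directions $(1,0)$, $(0,1)$ and $(1,1)$. Identify its sides $(s,0)$, $(m,t)$ and $(s,s)$ with the rings of $x$, $y$ and $z$, respectively. All these arcs have target zero.

To *pin* a variable, add an arc with target $k/m$ from $o$ to node $k$ of its ring, for $0<k<m$. Given potentials, the *winding* of a ring is the sum of its $r_e$. It is an integer of absolute value at most $m$.

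**Lemma 1.** *(a) Let a solution of the system have all values at most $b$ in absolute value, and value 1 at a pinned variable. Then there are potentials with errors at most $b/m$, in which node $k$ of the ring of $x$ has potential $kx/m$. The zero solution gives zero potentials.*

*(b) If all errors are below $1/8$, the windings solve the system, and a pinned variable has winding 1.*

**Proof.** For (a), give the grid point $(s,t)$ the potential $(sx+ty)/m$.

For (b), the signed sum of the $r_e$ around a small triangle is an integer of absolute value less than 1, hence zero. Summing over a grid gives its equation. On a pinned ring, let $\epsilon_k$ be the signed error of the $k$th pin, with $\epsilon_0=\epsilon_m=0$. The ring arcs have $r_e=1/m+\epsilon_{k+1}-\epsilon_k$, and these sum to 1. ∎

We use the binary case of Theorem 1.6 of Hair and Sahai (2026):

*Fix $0<\eta<1$. Given a binary parity-check matrix $H$ with $b$ columns and a positive integer $R$, it is NP-hard to distinguish whether the code has a nonzero word of weight at most $R$, or all its nonzero words have weight greater than $b^{1-\eta}R$.*

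We may assume that $b$ is large and that $H$ has at most $b$ rows. We may also assume $R\le b^\eta$, since otherwise the second case means that the code is zero.

The next proof composes this problem recursively, as in the gap amplification of Arora et al. (1997). The new point is that the resolution decreases with the depth. Deep equations are cheap to violate, but a dishonest solution must violate many of them.

**Theorem 2.** *For fixed $p>2$ and $\varepsilon>0$, it is NP-hard to approximate Problem 1 within $n^{\min(\alpha,1)-\varepsilon}$. In particular, for $2<p\le4$ it is NP-hard to improve the exponent in Theorem 1.*

**Proof.** A *block* is a system of $O(b^2)$ equations with an input variable and $b$ further variables $x_1,\dots,x_b$, its outputs. The *top block* says that the input is the sum of the outputs. A block of *type* $i$ says that the input equals $x_i$, and that $Hx=2y$ for auxiliary integers $y$.

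Fix a constant $q$ and form a complete $b$-ary tree of blocks with depths $0,\dots,q$. The root is the top block, and all blocks in its $i$th subtree have type $i$. Let $\kappa=\lceil b^{1/(p-2)}\rceil$. Represent a block of depth $l$ at resolution $m_l=4\kappa^{q-l}$, with weight $b^{q-l}$ on each arc. All blocks share $o$, and the input of the root is pinned.

The $j$th output ring of a block *feeds* its $j$th child: node $k$ of the child's input ring is identified with node $\kappa k$ of the feeding ring.

Below, constant factors may depend on $q$, but terms $O(1)$ in exponents depend only on $p$. The number of nodes satisfies

$$n=O\Big(b^2\sum_{l=0}^q b^l\kappa^{2(q-l)}\Big)=O\big(b^{\,q/\min(\alpha,1)+O(1)}\big). \tag{4}$$

Suppose there is a nonzero word of weight at most $R$, and let $i$ be in its support. Give the root the output vector with a single 1 in position $i$. In every other block with input 1, use the word as output. In blocks with input 0, use the zero solution. The potentials of Lemma 1(a) agree on identified nodes.

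At most $(q+1)R^q$ blocks have nonzero loss. Since $m_l^{p-2}\ge b^{q-l}$, each has loss

$$O(b^2m_l^2)\,b^{q-l}(b/m_l)^p=O(b^{p+2}).$$

Hence

$$F^*=O(b^{q\eta+O(1)}). \tag{5}$$

Now suppose that all nonzero words have weight greater than $g=b^{1-\eta}$, and consider any potentials. Call a block *broken* if one of its arcs, including pins, or an arc of its feeding ring has error at least $1/(4\kappa)$. Call a nonroot block *odd* if its feeding ring has odd winding.

In an unbroken nonroot block, each input arc and the corresponding $\kappa$ feeding arcs form a cycle whose signed errors sum to zero. So the two rings have the same winding. By Lemma 1(b), the output windings of an unbroken odd block form a nonzero codeword modulo 2. Such a block has at least $g$ odd children if its depth is less than $q$. An odd block of depth $q$ is always broken, because its feeding ring has only $4\kappa$ arcs.

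Charge $b^{q-l}$ to every broken block of depth $l$. By backward induction and $g\le b$, the subtree of an odd block of depth $l$ carries a charge of at least $g^{q-l}$. The root is broken or has an odd child, so the total charge is at least $g^{q-1}$. An arc can break at most two blocks. Therefore

$$F^*\ge\tfrac12(4\kappa)^{-p}g^{q-1}=\Omega(b^{q(1-\eta)-O(1)}). \tag{6}$$

The ratio of (6) to (5) is $\Omega(b^{q(1-2\eta)-O(1)})$. By (4), the theorem follows on taking $\eta$ small and $q$ large. ∎

**Theorem 3.** *Let $p>2$ and $0<\gamma\le\alpha$. If Problem 1 has a randomized polynomial algorithm with ratio $O(n^{\alpha-\gamma})$, then CVP is polynomially approximable.*

**Proof.** By the standard preprocessing in the Appendix, it suffices to solve the following problem. We are given an integer matrix $B$ and vector $t$ of dimension at most $d$, and a power of two $R$, all with $O(d)$-bit entries. Some integer vector $z$ with $O(d)$-bit entries satisfies $|Bz-t|\le R$. We must find an integer $z$ with $|Bz-t|\le d^{O(1)}R$.

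Consider the equations $Bz-y-tx_0=0$. Expand the entries of $z$ and $y$ in binary with unknown integer digits, using only powers up to $R$ for $y$. There is a solution with $x_0=1$ and all digits in $\{0,\pm1\}$.

Each equation has the form $\sum_l2^ls_l=0$, where $s_l$ is a linear form with coefficients $0,\pm1$. Replace it by the equations $s_l+k_{l-1}=2k_l$, with integer carries $k_l$ and with the first and last carries zero. This does not change the solutions for the digits. In the promised solution the carries are at most $d^{O(1)}$ in absolute value. We obtain a system of size $d^{O(1)}$ that has a solution with $x_0=1$ and all values at most $d^{O(1)}$ in absolute value.

Represent this system at resolution $m$ with unit weights, and pin $x_0$. Then $n\le d^{O(1)}m^2$ and $F^*\le d^{O(1)}m^{2-p}$. Since $2\alpha=p-2$, the algorithm returns a loss of at most $d^{O(1)}m^{-2\gamma}$. This is less than $8^{-p}$ for a suitable $m$ polynomial in $d$. By Lemma 1(b), the windings solve the system with $x_0=1$. They are at most $m$ in absolute value, so every coordinate of $Bz-t=y$ is at most $2mR$ in absolute value. ∎

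## 3. A DECOMPOSITION OF THE NETWORK

We turn to the converse of Theorem 3 for $p>4$. An optimal solution may concentrate its errors anywhere, so we first need a distance that says which relative potentials are nearly the same in all solutions of loss at most 1.

For each pair $i,j$, maximize $\varphi(i)-\varphi(j)$ over functions $\varphi:N\to[0,1]$ with $\|\nabla\varphi\|\le1$. Compute a rational feasible function that attains at least half the maximum. Let $\Phi$ be the set of these functions, and define the metric

$$D(i,j)=\max_{\varphi\in\Phi}|\varphi(i)-\varphi(j)|.$$

This is a version of the $p$-resistance distance (Herbster and Lever 2009). Every real function with $\|\nabla\varphi\|\le1$ and range of length at most 1 is 2-Lipschitz for $D$. Balls $B(i,\rho)$ refer to $D$.

Fix rational $0<\delta<1$ and a small $\varepsilon>0$ such that $J=(1-\delta)/\varepsilon$ is an integer. We assume that $n$ is large in terms of these constants, adding isolated nodes if necessary. Constants hidden in exponents $O(\varepsilon)$ depend only on $p$. Set

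$$V_l=n^{l\varepsilon}\quad(0\le l\le J),\qquad V_{J+1}=n,$$

$$\rho_l=10^{-3}\lceil n^{\varepsilon^2}\rceil^{\,l-J-1},\qquad \lambda=\lceil2\log_2n\rceil+2,\qquad\eta_l=9\lambda\rho_l .$$

Then $\rho_0\ge n^{-O(\varepsilon)}$ and $\rho_{J+1}=10^{-3}$.

The *level* of node $i$ is the least $l<J$ with $|B(i,\rho_{l+1})|<V_{l+1}$, or $J$ if there is none. Let $N_l$ be the set of nodes of level at least $l$. Each $i\in N_l$ satisfies $|B(i,\rho_l)|\ge V_l$.

Choose a maximal set $T_l\subseteq N_l$ with pairwise distances greater than $2\rho_l$. Then $|T_l|\le n/V_l$, and every node of $N_l$ is within $2\rho_l$ of $T_l$.

The next lemma separates the far pairs of $T_l$ with only a linear number of functions. This count produces the threshold $p=4$. The proof adapts the girth argument for greedy spanners (Althöfer et al. 1993).

**Lemma 2.** *One can compute pseudometrics $y^0\ge y^1\ge\dots\ge y^J$ on $N$ such that*

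$$\sum_{e=(i,j)}w_e\,y^l(i,j)^p\le n^{1+O(\varepsilon)}/V_l, \tag{7}$$

*and such that $D(i,j)\le\eta_l$ whenever $i,j\in N_l$ and $y^l(i,j)\le1$.*

**Proof.** Start with $\Phi_l=\emptyset$ and scan the pairs $s,s'\in T_l$. Select a pair if $D(s,s')>5\lambda\rho_l$ and every function already in $\Phi_l$ changes by at most $5\rho_l$ between $s$ and $s'$. When a pair is selected, add to $\Phi_l$ a function of $\Phi$ that attains $D(s,s')$.

The selected pairs form a graph with no cycle of length at most $\lambda+1$. Indeed, the function of the earliest edge of such a cycle would change by more than $5\lambda\rho_l$ on that edge, and by at most $5\rho_l$ on each of the others. A graph with $t$ vertices and at least $2t$ edges has a subgraph of minimum degree at least 3, and hence a cycle of length at most $2\log_2t+2$. Thus $|\Phi_l|\le2n/V_l$.

Define

$$y^l(i,j)=\max_{l\le k\le J}\ \max_{\varphi\in\Phi_k}|\varphi(i)-\varphi(j)|/\rho_k,$$

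where an empty maximum is zero. Bounding the maximum of the $p$th powers by their sum gives (7).

Suppose $i,j\in N_l$ and $y^l(i,j)\le1$. Let $s,s'\in T_l$ be within $2\rho_l$ of $i,j$, respectively. Every function in $\Phi_l$ is 1-Lipschitz for $D$, so it changes by at most $5\rho_l$ between $s$ and $s'$. The selection rule then implies $D(s,s')\le5\lambda\rho_l$. Hence $D(i,j)\le(5\lambda+4)\rho_l\le\eta_l$. ∎

**Lemma 3.** *Let $C$ be a nonempty set of nodes of level $l$. One can compute $\psi:N\to[0,1]$ that equals 1 on $C$ and vanishes where $D(\cdot,C)\ge9\eta_l$, such that for $k\le l$ and $i,j\in N_k$,*

$$|\psi(i)-\psi(j)|\le n^{O(\varepsilon)}\,y^k(i,j)\Big(\max\{\psi(i),\psi(j)\}+\frac1{n-1}\Big). \tag{8}$$

**Proof.** Let $f(i)=\min\{1,D(i,C)\}$. For $k\le l$ put

$$f_k(i)=\min_{j\in N_k}\{f(j)+y^k(i,j)\}.$$

This function is 1-Lipschitz for $y^k$. On $N_k$ we have $f-\eta_k\le f_k\le f$. For the lower bound, use Lemma 2 when $y^k(i,j)\le1$, and use $0\le f\le1$ otherwise.

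Define $g_0=f_0$ and

$$g_k=\operatorname{median}\{g_{k-1}-2\eta_k,\ f_k,\ g_{k-1}+2\eta_k\}.$$

Since $3\eta_{k-1}\le\eta_k$, induction gives $|g_k-f|\le3\eta_k$ everywhere and $g_k=f_k$ on $N_k$. A median changes by no more than the largest change of its arguments. Hence $|g_l(i)-g_l(j)|\le y^k(i,j)$ for $i,j\in N_k$.

Let $\tau$ be $2-g_l/(3\eta_l)$, truncated to $[0,1]$. It equals 1 on $C$ and vanishes where $D(\cdot,C)\ge9\eta_l$. Put $\psi=(n^\tau-1)/(n-1)$. The derivative of this expression in $\tau$ is $(\psi+\frac1{n-1})\ln n$, which gives (8). ∎

We now divide the nodes into *classes*. The nodes of level $J$, if any, form one class. The nodes of a level $l<J$ are divided by ball growing, as in Linial and Saks (1993). Let $L_0=\lceil2/\varepsilon^2\rceil$.

Choose an available node of level $l$ as a center. Grow a ball of available nodes around it in steps of $20\eta_l$, until the next shell has at most $n^{-1/L_0}$ times as many nodes as the ball. This takes $O(n^{1/L_0}\log n)$ steps. Make the ball a *group*, postpone the shell, and continue with the nodes that remain. The groups obtained form a class, and they are more than $20\eta_l$ apart.

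Repeat with the postponed nodes. Less than a fraction $n^{-1/L_0}$ is postponed each time, so $L_0$ classes suffice. The total number $L$ of classes is therefore bounded by a constant.

For a class $c$, let $l(c)$ be its level and let $\psi_c$ be given by Lemma 3. We partition the support of $\psi_c$ into *clusters*. At level $J$ the whole support is one cluster $Z$. At a level $l<J$, a cluster is the part of the support within $9\eta_l$ of one group. The following properties hold.

- Every node has $\psi_c=1$ for a class $c$ of its own level.
- Different clusters of one class are more than $\eta_0$ apart.
- A cluster of level $l<J$ lies within $O(n^{\varepsilon^2/2}\log^2n)\rho_l\le\rho_{l+1}$ of its center, which has level $l$. Hence every cluster of level $l\le J$ has at most $V_{l+1}$ nodes.

## 4. COMBINING THE CLUSTERS

We will add up complex-valued solutions of the clusters and take arguments. By (2), the sum must stay away from zero. The next lemma achieves this with a bound for each class that depends only on its own cluster size.

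**Lemma 4.** *Let $\zeta_c:N\to\mathbb C$ satisfy $|\zeta_c|=\psi_c$, and let $W_c$ be nonnegative node weights. Put $U_c=V_{l(c)+1}$. In randomized polynomial time one can find a coefficient $|g_Q|\le1$ for each cluster $Q$ with the following property. The sum*

$$z(i)=\sum_{Q\ni i}g_Q\,\zeta_{c(Q)}(i),$$

*where $c(Q)$ is the class of $Q$, is nowhere zero, and $X_c=\psi_c^2/|z|^2$ satisfies*

$$\max_iX_c(i)\le\Lambda U_c,\qquad\sum_iW_c(i)X_c(i)\le\Lambda\sum_iW_c(i) \tag{9}$$

*for every $c$, with $\Lambda=(\log n)^{O(L)}$.*

**Proof.** Number the classes so that $U_1\ge\dots\ge U_L$, and choose coefficients in this order. Let $z^t$ be the sum over the first $t$ classes. For $c\le t$, put $X_c^t=\psi_c^2/|z^t|^2$ on the support of $\psi_c$, and zero elsewhere. For all $c\le t$ we maintain

$$\sum_{i\in Q}X^t_c(i)\le\Lambda_tU_c\ \text{ whenever }c(Q)\ge c,\qquad \sum_iW_c(i)X_c^t(i)\le\Lambda_t\sum_iW_c(i). \tag{10}$$

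Set $\Lambda_0=1$. Before step $t$, put $X_t^{t-1}=1$ by convention. This function satisfies the bounds in (10), because clusters of class at least $t$ have at most $U_t$ nodes.

Let $Q$ be a cluster of class $t$, and draw $g_Q$ uniformly from the unit disc. For $i\in Q$, $c\le t$ and $s\ge4$,

$$\Pr\big(X_c^t(i)>sX_c^{t-1}(i)\big)\le4/s. \tag{11}$$

For $c=t$, the event confines $g_Q$ to a disc of radius $s^{-1/2}$. For $c<t$, it requires $|z^t(i)|<s^{-1/2}|z^{t-1}(i)|$. This is impossible if $\psi_t(i)\le|z^{t-1}(i)|/2$, and otherwise confines $g_Q$ to a disc of radius $2s^{-1/2}$. This proves (11).

Let $s_0=16nL$ and $\mu=4+4\ln s_0$. By (11), with probability at least $3/4$ none of the values on $Q$ grows by a factor above $s_0$. Each growth factor, truncated at $s_0$, has mean at most $\mu$.

Call $g_Q$ *good* if no factor exceeds $s_0$ and

$$\sum_{i\in Q}X_c^t(i)\le b_c:=4L\mu\Lambda_{t-1}U_c\qquad\text{for all }c\le t.$$

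By Markov's inequality this has probability at least $1/2$. Resample each coefficient of class $t$, independently, until it is good. Then $\mathbb EX_c^t(i)\le2\mu X_c^{t-1}(i)$ at every node.

For any cluster $Q'$ of class at least $c$, the sum $S=\sum_{i\in Q'}X_c^t(i)$ consists of independent terms. There is one for each cluster of class $t$, and a constant term for the unaffected nodes. Each term is at most $b_c$, and $\mathbb ES\le b_c$. Hence $\mathbb E\exp(S/b_c)\le\exp(2)$, and $S\le(2+3\ln n)b_c$ with probability at least $1-n^{-3}$.

There are $O(n)$ such sums. Markov's inequality handles the at most $L$ weighted sums. Thus (10) holds with $\Lambda_t=O(\log^2n)\Lambda_{t-1}$ with probability at least $1/2$, and otherwise we repeat the step.

At $t=L$, (10) gives (9). Since some $\psi_c(i)$ equals 1, it also gives $z(i)\ne0$. ∎

## 5. THE ALGORITHM

We now compute compatible solutions on the clusters. Only the large cluster $Z$ requires integer variables.

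A *patch* is a cluster of level less than $J$, or a ball $B(s,10^{-3})$ with $s\in T_J$. Patches of the second kind are *heavy*, and there are at most $n^\delta$ of them. Every patch $P$ lies within $10^{-3}$ of its center $s_P$.

### Reduction Algorithm

**Input:** An instance of Problem 1.

**Output:** The report $F^*>1$, or an instance of CVP.

1. Solve (3) accurately enough either to obtain vectors with $\|x\|\le7$, or to certify that its value exceeds $(2\pi)^p$. In the latter case report $F^*>1$.

2. For each patch $P$ and $i\in P$, let $t_P(i)$ be a rational within $1/100$ of $\arg(v_i,v_{s_P})$. Its value may be arbitrary if this inner product has modulus below $1/2$. For $e=(i,j)$ inside $P$, put $b_{P,e}=\langle t_P(j)-t_P(i)-a_e\rangle$.

3. Discard every arc with $|b_{P,e}|>1/4$ for some $P$. If their total weight exceeds $8^p$, report $F^*>1$. Also discard every arc with $D(i,j)>\eta_0$. The other arcs are *retained*.

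4. Introduce a real variable $\omega_e$ for each retained arc, and real variables $h_P(i)$ for $i\in P$. For each retained arc $e=(i,j)$ inside $P$, require
$$\omega_e=b_{P,e}+h_P(j)-h_P(i). \tag{12}$$

5. For each pair of intersecting heavy patches $P,P'$, fix $i_0\in P\cap P'$. Choose real representatives $\beta_{PP'}(i)$ of $t_P(i)-t_{P'}(i)$ modulo 1, all within $1/2$ of $\beta_{PP'}(i_0)$. Introduce one integer variable $k_{PP'}$ and require
$$\beta_{PP'}(i)+h_P(i)-h_{P'}(i)=k_{PP'},\qquad i\in P\cap P'. \tag{13}$$

6. If (12)–(13) have no solution with integer $k$, report $F^*>1$. Otherwise convert the minimization of $\|\omega\|$ to CVP as follows.

Multiply the constant terms in (12)–(13) by a new real variable $k_0$. The real vectors $(k,k_0)$ for which the equations are solvable form a rational subspace of $\mathbb R^d$, where $d=O(n^{2\delta})$. On this subspace, $\nu(k,k_0)=\min\|\omega\|$ is a seminorm with a rational kernel, and it can be evaluated by convex programming.

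Modulo the kernel, its unit ball has inner and outer radii whose logarithms are polynomially bounded. The algorithmic Löwner–John theorem (Grötschel, Lovász and Schrijver 1988, Section 4.6) approximates such a body by an ellipsoid within a factor $O(d^{3/2})$, in polynomial time. We therefore obtain a rational matrix $B$ such that, on the subspace,

$$|B(k,k_0)|\le\nu(k,k_0)\le O(d^2)\,|B(k,k_0)|. \tag{14}$$

The points $B(k,1)$ with $k$ integer and feasible form a translate of a lattice, which is computed by integer linear algebra. The output is the problem of finding a point of this translate nearest to the origin.

**Theorem 4.** *Fix $p>4$ and a rational $0<\delta<1$. For a suitable $\varepsilon$, the Reduction Algorithm runs in deterministic polynomial time. It either reports correctly that $F^*>1$, or outputs a CVP instance of dimension $O(n^{2\delta})$ with the following properties.*

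*(a) If $F^*\le1$, the least distance is at most 1.*

*(b) Whatever the value of $F^*$, from a solution at distance at most $M$, where $M\ge1$, one can compute in randomized polynomial time potentials with*

$$F(u)=O\big((Mn^{4\delta})^p+n^{\alpha-\delta(\alpha-1)/2}\big). \tag{15}$$

**Proof.** Suppose first that $F(u^*)\le1$, and let $r^*$ be the signed errors of $u^*$. Step 1 makes no report.

Put $\Gamma(i)=\chi(-u_i^*)v_i$. On an arc, $|\Gamma(j)-\Gamma(i)|\le x_e+2\pi|r^*_e|$, and the arc vector on the right has norm less than 14. For each unit vector $\xi$, the function $\operatorname{Re}(\Gamma,\xi)/14$ is therefore 2-Lipschitz for $D$. Hence

$$|\Gamma(i)-\Gamma(j)|\le28D(i,j)\qquad\text{for all }i,j.$$

For $i\in P$, the inner product $(\Gamma(i),\Gamma(s_P))$ is thus within $0.028$ of 1. By (2), $t_P(i)$ is within $1/20$ of $u_i^*-u^*_{s_P}$ modulo 1. Consequently we can choose real numbers $h_P(i)\equiv u_i^*-t_P(i)$, $i\in P$, in an interval of length $1/10$.

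For an arc inside $P$, $r_e^*\equiv b_{P,e}+h_P(j)-h_P(i)$. If $|b_{P,e}|>1/4$, then $|r_e^*|>1/8$. These arcs have total weight at most $8^p$, so Step 3 makes no report. If $|b_{P,e}|\le1/4$, the congruence is an equality. Thus (12) holds with $\omega=r^*$.

The left side of (13) is an integer. It differs from its value at $i_0$ by at most $1/2+2/10<1$, so it is constant. Hence (13) holds for an integer vector $k$ with $\nu(k,1)\le1$. With (14), this proves (a) and the correctness of the reports.

For (b), recover $k$ from the given point. By (14) and convex programming, we obtain a rational solution of (12)–(13) with $\|\omega\|=O(Mn^{4\delta})$. Put $\theta_P=t_P+h_P$ modulo 1. On retained arcs inside $P$, (12) gives

$$\theta_P(j)-\theta_P(i)\equiv a_e+\omega_e. \tag{16}$$

By (13), these functions agree on intersections of heavy patches. Since $2\rho_J+9\eta_J+\eta_0\le10^{-3}$, every node of $Z$ and every retained arc inside $Z$ lies in a heavy patch. Thus every cluster $Q$, including $Z$, carries a function $\theta_Q$ satisfying (16).

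Write $y^l_e=y^l(i,j)$ for $e=(i,j)$. Apply Lemma 4 with

$$\zeta_c(i)=\psi_c(i)\chi(\theta_Q(i))\quad(i\in Q,\ c(Q)=c),\qquad W_c(i)=\sum_{e\ni i}w_e\big(y_e^{l(c)}\big)^p,$$

and return $u_i=\arg z(i)$.

A retained arc $e=(i,j)$ cannot join different clusters of one class. By (16), a class $c$ therefore contributes at most $|\psi_c(j)-\psi_c(i)|$ to $|z(j)-\chi(a_e+\omega_e)z(i)|$. By (2),

$$|r_e|\le|\omega_e|+\sum_c\frac{|\psi_c(j)-\psi_c(i)|}{\max\{|z(i)|,|z(j)|\}}. \tag{17}$$

We claim that each nonzero term of this sum is at most

$$n^{O(\varepsilon)}\,y_e^{l(c')}\big(1+X_{c'}(i')^{1/2}\big) \tag{18}$$

for some class $c'$ of level less than $J$ and some end $i'$ of $e$. Let $l$ be the smaller level of the two ends. There are three cases.

- If $l=l(c)=J$, then $\psi_c=1$ at both ends and the term is zero.
- If $l\le l(c)$ and $l<J$, take an end $i'$ of level $l$ and a class $c'$ of that level with $\psi_{c'}(i')=1$. Then $1/|z(i')|=X_{c'}(i')^{1/2}$, and (8) gives (18).
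- If $l>l(c)$, take $c'=c$ and the end $i'$ with the larger value of $\psi_c$. Apply (8) with $k=l(c)$. The term $1/(n-1)$ contributes at most 1 after division by $|z(i')|$, because (9) gives $1/|z(i')|\le\sqrt{\Lambda n}$.

This proves the claim. By (9), (7) and $p/2=\alpha+1$, a class $c$ of level $l<J$ satisfies

$$\sum_iW_c(i)\big(1+X_c(i)^{p/2}\big)\le\big(1+\Lambda(\Lambda V_{l+1})^{\alpha}\big)\sum_iW_c(i)\le n^{1+O(\varepsilon)}V_l^{\alpha-1}.$$

Here we use $p>4$. Since $\alpha>1$ and $V_l\le n^{1-\delta}$, the right side is at most $n^{\alpha-\delta(\alpha-1)+O(\varepsilon)}$. The number of classes is bounded, so by (17) and (18) the retained arcs have total loss

$$O(\|\omega\|^p)+n^{\alpha-\delta(\alpha-1)+O(\varepsilon)}.$$

Finally, an arc with $D(i,j)>\eta_0$ has $y_e^0>1$ by Lemma 2. By (7) and Step 3, the discarded arcs have total weight at most $n^{1+O(\varepsilon)}$, and their loss is within the same bound. Taking $\varepsilon$ small gives (15). ∎

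Aharonov and Regev (2005) proved that, for an absolute constant $C_0$, distinguishing CVP distance at most 1 from distance greater than $C_0\sqrt d$ is in coNP. That is, instances of the second kind have polynomially checkable certificates that no instance of the first kind has. We can now complete the classification.

**Theorem 5.** *Fix $p>4$.*

*(a) Problem 1 has a randomized polynomial algorithm with ratio $O(n^{\alpha-\gamma})$ for some $\gamma>0$ if and only if CVP is polynomially approximable.*

*(b) There are constants $\gamma,C_1>0$ such that distinguishing $F^*\le1$ from $F^*>C_1n^{\alpha-\gamma}$ is in coNP. This gap problem is therefore not NP-hard, unless NP = coNP.*

**Proof.** One direction of (a) is Theorem 3. For the other, suppose CVP can be approximated within $O(d^C)$, where $C\ge1$. Choose $\delta$ with $p(2C+4)\delta\le1$, and put $\gamma=\delta(\alpha-1)/2$. Note that $\alpha-\gamma>1$.

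If $F^*>0$, try polynomially many rescalings of the weights by powers of two. One of them has $1/2<F^*\le1$. For it, Theorem 4(a) and the CVP algorithm give $M=O(n^{2C\delta})$, and (15) is $O(n^{\alpha-\gamma})$. Return the best solution found.

For (b), take $C=1$ and the corresponding $\delta$ and $\gamma$. If the CVP distance is at most $C_0\sqrt d$, Theorem 4(b) shows that $F^*\le C_1n^{\alpha-\gamma}$ for a suitable $C_1$. So when $F^*$ is larger, either the Reduction Algorithm reports $F^*>1$, or its output has an Aharonov–Regev certificate. By Theorem 4, neither happens when $F^*\le1$. ∎

## 6. SUMMARY

For $p$th power losses with $p>2$ on general weighted networks, rounding one convex relaxation gives the exponent $p/2-1$. Up to the fourth power, no polynomial method improves this exponent unless P = NP, or unless NP $\subseteq$ BPP if the method is randomized. This covers any polynomially bounded local search with restarts. Above the fourth power, an improvement exists exactly when CVP is polynomially approximable. In particular, an improvement for one $p>4$ would give an improvement for all of them.

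We have not determined how far NP-hardness extends when $p>4$. It reaches every exponent below 1 and, unless NP = coNP, stops short of $p/2-1$. Our lower bounds also make no claim about planar networks.

## APPENDIX

We give the preprocessing used in Theorem 3. Project the target onto the span of the lattice. Distance zero is recognized directly. Otherwise try powers of two $R$, one of which lies between the least distance and twice that distance.

Compute a reduced basis (Lenstra, Lenstra and Lovász 1982). Its Gram–Schmidt vectors satisfy $|b_{i+1}^*|^2\ge|b_i^*|^2/2$, and its Gram–Schmidt coefficients are at most $1/2$ in absolute value.

From the first index with $|b_i^*|>2^{d+1}R$ onward, all Gram–Schmidt lengths exceed $2R$. Nearest-plane rounding (Babai 1986) therefore determines the corresponding coefficients of every lattice point within $R$ of the target. Fix them and project these directions out.

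Also project out the longest initial segment with all $|b_i^*|\le R$. Nearest-plane rounding lifts any solution of the remaining problem back at an additional distance $O(\sqrt d\,R)$.

In Gram–Schmidt coordinates the remaining basis $B$ is triangular, with diagonal entries between $2^{-d}R$ and $2^{d+1}R$. Both $B/R$ and its inverse have norm $2^{O(d)}$. After reducing the target $t$ modulo the basis, every $z$ satisfies

$$|z|\le2^{O(d)}\big(|Bz-t|/R+1\big).$$

Round $B$ and $t$ to multiples of $2^{-Cd}R$, for a large integer constant $C$. This changes each $|Bz-t|$ by at most $(|Bz-t|+R)/2$. Scaling to integers and doubling $R$ gives the problem stated in the proof of Theorem 3.

## REFERENCES

AHARONOV, D., AND O. REGEV. 2005. Lattice Problems in NP ∩ coNP. *J. ACM* **52**, 749–765.

ALTHÖFER, I., G. DAS, D. DOBKIN, D. JOSEPH, AND J. SOARES. 1993. On Sparse Spanners of Weighted Graphs. *Discrete Comput. Geom.* **9**, 81–100.

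ARORA, S., L. BABAI, J. STERN, AND Z. SWEEDYK. 1997. The Hardness of Approximate Optima in Lattices, Codes, and Systems of Linear Equations. *J. Comput. System Sci.* **54**, 317–331.

BABAI, L. 1986. On Lovász' Lattice Reduction and the Nearest Lattice Point Problem. *Combinatorica* **6**, 1–13.

BRADY, Z., L. GUTH, AND F. MANIN. 2019. A Hardness of Approximation Result in Metric Geometry. arXiv:1908.02824.

GOEMANS, M. X., AND D. P. WILLIAMSON. 2004. Approximation Algorithms for MAX-3-CUT and Other Problems via Complex Semidefinite Programming. *J. Comput. System Sci.* **68**, 442–470.

GRÖTSCHEL, M., L. LOVÁSZ, AND A. SCHRIJVER. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

HAIR, I. M., AND A. SAHAI. 2026. Resolving the Hardness of Approximation Factor for the Euclidean Shortest Vector Problem and More. arXiv:2612.12869.

HANEY, S., M. LIAEE, B. M. MAGGS, D. PANIGRAHI, R. RAJARAMAN, AND R. SUNDARAM. 2019. Retracting Graphs to Cycles. arXiv:1904.11946.

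HASSIN, R. 1996. A Flow Algorithm for Network Synchronization. *Opns. Res.* **44**, 570–579.

HERBSTER, M., AND G. LEVER. 2009. Predicting the Labelling of a Graph via Minimum $p$-Seminorm Interpolation. *Proc. 22nd COLT*.

KROKHIN, A., AND J. OPRŠAL. 2019. The Complexity of 3-Colouring H-Colourable Graphs. *Proc. 60th FOCS*.

LENSTRA, A. K., H. W. LENSTRA, AND L. LOVÁSZ. 1982. Factoring Polynomials with Rational Coefficients. *Math. Ann.* **261**, 515–534.

LINIAL, N., AND M. SAKS. 1993. Low Diameter Graph Decompositions. *Combinatorica* **13**, 441–454.

OUYANG, Y., R. Y. ZHANG, J. LAVAEI, AND P. VARAIYA. 2019. Large-Scale Traffic Signal Offset Optimization. arXiv:1911.08368.

REGEV, O. 2009. On Lattices, Learning with Errors, Random Linear Codes, and Cryptography. *J. ACM* **56**, Article 34.

SERAFINI, P., AND W. UKOVICH. 1989. A Mathematical Model for Periodic Scheduling Problems. *SIAM J. Discrete Math.* **2**, 550–581.
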